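\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\aaa}{\mathcal{A}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\QED}{\hfill$\blacksquare$}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{The Price of Anarchy is Fragile up to $1-1/e$\\
in Submodular Games with Compromised Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games in which agents with marginal-contribution utilities jointly maximize a monotone submodular function, and $k\ge2$ of the agents are compromised and cannot observe anyone else.
The price of anarchy of such a game can be as low as $1/(k+1)$.
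For coverage games in which each agent selects one resource, Seaton and Brown showed that this worst case is fragile: near it, a small increase in resource values creates an optimal Nash equilibrium.
We extend their theorem to all monotone submodular objectives and arbitrary action sets, and we determine how much of its conclusion survives.
Scale the objective so that no action of a compromised agent is worth more than $1$.
If the price of anarchy is $1/(k+1-s)<1/2$, then for every $\beta<1-1/e$ the game is within $\ell_1$ distance $s/(1+\ln(1-\beta))$ of a game whose best equilibrium attains a fraction $\beta$ of the optimum.
As $k\to\infty$, the threshold $1-1/e$ is best possible, and so is the rate at which the distance grows near the threshold, up to a constant factor.
For coverage games in which compromised agents select matroid bases, every $\beta<1$ can be reached, and the worst-case ratio of distance to $s$ tends to $\beta/(1-\beta)$ as $k\to\infty$.
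For single selection, the original theorem holds for every monotone submodular objective.
\end{abstract}

\section{Introduction}

A standard way to control a multiagent system without a central coordinator is to give each agent a utility function and let the agents settle into a Nash equilibrium.
When the system objective is monotone and submodular and each agent is paid its marginal contribution, every equilibrium achieves at least half of the optimum~\cite{Vetta}.
This guarantee requires the agents to observe one another.
If $k\ge1$ agents are \emph{compromised} and act as though they were alone, the price of anarchy can fall to $1/(k+1)$~\cite{Grimsman}.

Seaton and Brown~\cite{SB21} showed that, among single-selection coverage games, only finely tuned instances approach this bound.
Let $D(G)$ be the least total value that must be added to the resources of $G$ to obtain a game with an optimal equilibrium.
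Their theorem states that
\begin{equation}\label{eq:old}
\poa(G)\ge\frac{1}{\max\{2,\;k+1-D(G)\}}.
\end{equation}

Later work treats general submodular objectives and other classes of games, with a different measure of fragility: at a very poor equilibrium, agents are nearly indifferent between their equilibrium and optimal actions~\cite{SB22,SB23}.
Recent papers study utility design on arbitrary information networks~\cite{Singh}, minimal communication networks~\cite{Collins}, and randomized learning with compromised agents~\cite{Hill}.
Near-indifference shows that a poor equilibrium is easy to upset.
It does not by itself produce a nearby game with a good equilibrium, because a resource that is made attractive to one compromised agent also attracts the others.
To our knowledge, no bound of the form~\eqref{eq:old} was known beyond single-selection coverage games.

This paper proves such a bound for every monotone submodular objective and arbitrary action sets.
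Let $D_\beta(G)$ be the distance from $G$ to a game in which some equilibrium attains a fraction $\beta$ of the optimum, so that $D_1=D$.
If $k\ge2$ and no action of a compromised agent is worth more than $1$, we show that
$$
\poa(G)\ge\frac{1}{\max\{2,\;k+1-c\,D_\beta(G)\}}
$$
with the following coefficients.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Class of games & Target & Coefficient $c$ & Tightness of $c$\\
\midrule
Submodular, any actions & $\beta<1-1/e$ & $1+\ln(1-\beta)$ & right order near $1-1/e$, large $k$\\
Coverage, matroid bases & $\beta<1$ & $(1-\beta)/\min\{1,\beta+2/k\}$ & exact as $k\to\infty$\\
Submodular, single selection & $\beta\in\{\frac1k,\frac2k,\dots,1\}$ & $1/\beta$ & exact\\
\bottomrule
\end{tabular}
\end{center}
The last row contains~\eqref{eq:old} as the case of coverage objectives and $\beta=1$.
The limits on $\beta$ in the first two rows are necessary.
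With arbitrary action sets and any fixed $\beta>1-1/e$, there are coverage games arbitrarily near the worst case for which $D_\beta$ grows linearly in $k$.
With matroid bases, $D_1$ is unbounded near the worst case even for $k=2$.

Our proofs use several known ideas.
Prices obtained from the dual of a convex relaxation are a familiar way to support good allocations~\cite{Harks,PG}, and bounds on the total subsidy needed to create an efficient equilibrium appear in network design~\cite{Augustine}.
We use the rounding estimate of Goemans and Williamson~\cite{GW}, and our main example builds on the product partitions of Feige~\cite{Feige}.
The constant $1-1/e$ also arises in coverage games when utilities are redesigned~\cite{Gairing,RPM} or decision rules are randomized (see the discussion in~\cite{Hill}).
Here the utility rule stays fixed, and the size of the perturbation vanishes as the game approaches the worst case.

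\section{Model}\label{sec:model}

\subsection{Submodular Game}
There are finite sets $N$ of agents and $\rr$ of resources.
Agent $i$ has a nonempty action set $\aaa_i\subseteq2^{\rr}$.
For an action profile $a$ and $J\subseteq N$, let $a_J$ be the restriction of $a$ to $J$, let $a_{-i}=a_{N\setminus\{i\}}$, and let $R(a_J)=\bigcup_{i\in J}a_i$.
For a vector $u\in\mathbb{R}^{\rr}$ and $S\subseteq\rr$, let $u(S)=\sum_{r\in S}u_r$.

The objective $W:2^{\rr}\to\mathbb{R}_{\ge0}$ has $W(\emptyset)=0$ and is monotone and submodular:
$$
W(S\cup X)-W(S)\ge W(S'\cup X)-W(S')\ge0\qquad\text{for all $S\subseteq S'$ and all $X$.}
$$
We abbreviate $W(R(a_J))$ to $W(a_J)$, and a list of arguments of $W$ stands for their union.
We write $a^{opt}$ for a profile maximizing $W$, and assume $W(a^{opt})>0$.
A \emph{coverage} objective is one of the form $W(S)=v(S)$ with $v\ge0$.

\subsection{Compromised Agents}
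A set $K\subseteq N$ of $k\ge2$ agents is compromised, and the remaining agents are \emph{normal}.%
\footnote{For $k\le1$ the price of anarchy is at least $1/2$~\cite{Vetta,Grimsman}, so bounds of the form~\eqref{eq:old} hold trivially.}
The utilities are
\begin{equation}
U_i(a)=W(a)-W(a_{-i})\quad(i\notin K),\qquad U_i(a)=W(a_i)\quad(i\in K).
\end{equation}
Distances depend on the scale of $W$, so we assume that the unperturbed game satisfies
\begin{equation}\label{eq:M}
M:=\max_{i\in K}\max_{a_i\in\aaa_i}W(a_i)\le1.
\end{equation}
The word \emph{game} refers to this model throughout.
A game is \emph{single-selection} if each action of each compromised agent consists of one resource.
It is a \emph{matroid coverage game} if $W$ is a coverage objective and, for each $i\in K$, the set $\aaa_i$ consists of the bases of a matroid.
For example, each agent may select a prescribed number of resources from its own list.
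The games of~\cite{SB21} belong to both classes and satisfy~\eqref{eq:M}.

\subsection{Quality of Equilibria}
An \emph{equilibrium} means a pure Nash equilibrium.
One can always be formed by giving each compromised agent an action of largest value, and then letting the normal agents jointly maximize $W$.
The \emph{price of anarchy} and \emph{price of stability} compare the worst and best equilibria with the optimum:
\begin{equation}
\poa(G)=\frac{\min_{a\in\mathrm{NE}(G)}W(a)}{W(a^{opt})},\qquad
\pos(G)=\frac{\max_{a\in\mathrm{NE}(G)}W(a)}{W(a^{opt})}.
\end{equation}
We always have $\poa(G)\ge1/(k+1)$~\cite{Grimsman}; this is also shown in the proof of Lemma~\ref{lem:gap}.
The \emph{slack}
\begin{equation}
s(G):=k+1-\frac1{\poa(G)}\ge0
\end{equation}
measures how far $G$ is from attaining the worst case.

\subsection{A Notion of Distance from Approximately Optimal}
A \emph{perturbation} is a vector $p\in\mathbb{R}_{\ge0}^{\rr}$.
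The perturbed game $G_p$ is obtained by replacing $W$, in both the objective and the utilities, with the monotone submodular function $W_p(S)=W(S)+p(S)$.
For a coverage objective, this replaces $v$ by $v+p$.
For $\beta\in(0,1]$, define
\begin{equation}
D_\beta(G):=\inf\left\{|p|_1:\ p\in\mathbb{R}_{\ge0}^{\rr},\ \pos(G_p)\ge\beta\right\},
\end{equation}
where $\inf\emptyset=\infty$.
The distance of~\cite{SB21} is $D_1(G)$.

\section{Our Contributions}

Our main result bounds the price of anarchy in terms of $D_\beta$.

\begin{theorem}\label{thm:main}
Let $G$ be a game with $k\ge2$ compromised agents. Then
\begin{equation}\label{eq:main}
\poa(G)\ge\frac1{\max\{2,\;k+1-c\,D_\beta(G)\}}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] $G$ is arbitrary, $0<\beta<1-(1-1/k)^k$, and $c=1-k\left(1-(1-\beta)^{1/k}\right)$.
In particular, \eqref{eq:main} holds with $c=1+\ln(1-\beta)$ whenever $0<\beta<1-1/e$.
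\item[(ii)] $G$ is a matroid coverage game, $0<\beta<1$, and $c=(1-\beta)/\min\{1,\beta+2/k\}$.
\item[(iii)] $G$ is single-selection, $\beta\in\{1/k,2/k,\dots,1\}$, and $c=1/\beta$.
\end{enumerate}
\end{theorem}

Equivalently, $D_\beta(G)\le s(G)/c$ whenever $\poa(G)<1/2$.
Since $(1-1/k)^k<1/e$, case~(i) includes $\beta=1-1/e$, with a positive coefficient that depends on $k$.
Thus, for fixed $k$, every sequence of games with $\poa\to1/(k+1)$ has $D_{1-1/e}\to0$.

To state tightness, fix a class of games.
Let $c_k^*(\beta)$ be the supremum of the $c>0$ for which~\eqref{eq:main} holds for all games in the class with $k$ compromised agents, or $0$ if there is no such $c$.

\begin{theorem}\label{thm:tight}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $k\ge16$ and $\delta\in(0,1]$ there is a coverage game $G$ with $s(G)\le\delta$ and
$$
D_\beta(G)\ge\left(\beta-1+1/e\right)k-4\sqrt k\qquad\text{for all }\beta.
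$$
Moreover, for every perturbation $p$ of any size, every equilibrium $a$ of $G_p$ satisfies $W(a)\le(1-1/e+4/\sqrt k)\,W(a^{opt})$.
\item[(b)] Let $\beta=1-1/e-\eta$ with $0<\eta\le1/200$, and let $k$ be sufficiently large in terms of $\eta$.
Then $2\eta\le c_k^*(\beta)\le6000\eta$, both for the class of all games and for the class of coverage games.
\item[(c)] For matroid coverage games and $2/k<\beta<1$, we have $c_k^*(\beta)\le(1-\beta+2/k)/(\beta-2/k)$.
Hence $c_k^*(\beta)\to(1-\beta)/\beta$ as $k\to\infty$.
For each $k\ge2$ there is a sequence of such games with $s(G)\to0$ and $D_1(G)\to\infty$.
\item[(d)] For single-selection games and $\beta\in\{1/k,\dots,1\}$, we have $c_k^*(\beta)=1/\beta$.
\end{enumerate}
\end{theorem}

Since $D_\beta$ is nondecreasing in $\beta$, Theorems~\ref{thm:main}(i) and~\ref{thm:tight}(b) show that general games admit a positive coefficient independent of $k$ exactly when $\beta<1-1/e$.
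Theorem~\ref{thm:tight} is proved in Section~\ref{sec:examples}.

The proof of Theorem~\ref{thm:main} uses four lemmas, which are proved in the appendix.
Fix $a^{opt}$ and set
\begin{equation}
F:=W\big(a^{opt}_{N\setminus K}\big),\qquad T:=W(a^{opt})-F,\qquad\Gamma:=kM-T.
\end{equation}
Thus $T$ is what the compromised agents add to the optimum, and $\Gamma$ is the amount by which this falls short of $kM$.

We divide $T$ among the resources by the usual greedy rule for submodular functions (see~\cite{Schrijver}).
Let $R_0=R(a^{opt}_{N\setminus K})$, list $R(a^{opt})\setminus R_0$ as $r_1,r_2,\dots$, and put
$$
w_{r_t}:=W(R_0\cup\{r_1,\dots,r_t\})-W(R_0\cup\{r_1,\dots,r_{t-1}\}).
$$
All other resources have $w_r=0$.
Then $w\ge0$ and $w(\rr)=T$.
Adding the listed elements of a set $S$ to $R_0$ in order, and using submodularity and monotonicity, gives
\begin{equation}\label{eq:w}
w(S)\le W(R_0\cup S)-F\le W(S)\qquad\text{for all }S\subseteq\rr.
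\end{equation}

\begin{lemma}\label{lem:gap}
If $\poa(G)<1/2$, then $M>0$, $T>0$, and $0\le\Gamma\le s(G)$.
\end{lemma}

This is the only place where the poor equilibrium is used.
The argument is that of~\cite{Vetta,Grimsman}, and the conclusion is close to the near-indifference bound of~\cite{SB22}.
The remaining task is to convert a small $\Gamma$ into a small perturbation.
Call an action of a compromised agent $i$ \emph{$p$-best} if it maximizes $W_p$ over $\aaa_i$.

\begin{lemma}\label{lem:complete}
Let $p$ be a perturbation, let $J\subseteq K$, and let $a_J$ consist of $p$-best actions with $w(R(a_J))\ge\beta T$.
Then $D_\beta(G)\le p(R(a_J))$.
\end{lemma}

In other words, it suffices to steer some compromised agents onto a fraction $\beta$ of the weight, and only the resources that they select need to be paid for.
The next lemma does the steering fractionally.
We write $z^+=\max\{z,0\}$.

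\begin{lemma}\label{lem:minimax}
Suppose $T>0$, and let $\kappa\ge1$ and $B>0$.
There are a perturbation $p$ with $|p|_1\le B$ and, for each $i\in K$, a distribution $\sigma_i$ on the $p$-best actions of $i$, such that the loads $x_r=\sum_{i\in K}\Pr_{a_i\sim\sigma_i}[r\in a_i]$ satisfy
\begin{equation}\label{eq:minimax}
\sum_{r\in\rr}w_r\left(\left(1-\frac{x_r}\kappa\right)^{+}\right)^{\kappa}
\le T\left(1-\frac{1-\Gamma/B}\kappa\right)^{\kappa}.
\end{equation}
If $\kappa=1$, then in addition $p_r\le Bw_r/T$ for all $r$.
\end{lemma}

In a general game we take $\kappa=k$, and the left side of~\eqref{eq:minimax} bounds the weight lost in independent rounding.
In a matroid coverage game we can take $\kappa=1$, because rounding loses nothing.

\begin{lemma}\label{lem:matroid}
In a matroid coverage game, let $\sigma_i$, $i\in K$, be distributions on $p$-best actions, with loads $x_r$.
Then some profile $a_K$ of $p$-best actions has $w(R(a_K))\ge\sum_rw_r\min\{1,x_r\}$.
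\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
If $\poa(G)\ge1/2$, then~\eqref{eq:main} is immediate.
Otherwise Lemma~\ref{lem:gap} applies, and it suffices to prove $D_\beta(G)\le\Gamma/c$.

\emph{Case (i).}
The assumption on $\beta$ says that $c>0$.
Take any $B>\Gamma/c$, and apply Lemma~\ref{lem:minimax} with $\kappa=k$.
Since $1-(1-c)/k=(1-\beta)^{1/k}$, the right side of~\eqref{eq:minimax} is at most $(1-\beta)T$.
Draw $a_i\sim\sigma_i$ independently for $i\in K$.
By the inequality of arithmetic and geometric means,
$$
\Pr[r\notin R(a_K)]=\prod_{i\in K}\big(1-\Pr[r\in a_i]\big)\le\left(1-\frac{x_r}k\right)^k.
$$
Hence $\mathbb{E}\,w(R(a_K))\ge\beta T$, and some outcome has $w(R(a_K))\ge\beta T$.
Lemma~\ref{lem:complete} gives $D_\beta(G)\le B$.
Now let $B$ decrease to $\Gamma/c$.
The last assertion of~(i) follows from $(1-\beta)^{1/k}\ge1+\frac1k\ln(1-\beta)$, which gives $c\ge1+\ln(1-\beta)$.

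\emph{Case (ii).}
First suppose that $T\ge kM/2$.
Take any $B>\Gamma/(1-\beta)$, and apply Lemma~\ref{lem:minimax} with $\kappa=1$.
Then $\sum_rw_r\min\{1,x_r\}\ge T(1-\Gamma/B)\ge\beta T$.
By Lemma~\ref{lem:matroid}, some profile $a_K$ of $p$-best actions has $w(R(a_K))\ge\beta T$.
Let $J\subseteq K$ be minimal subject to $w(R(a_J))\ge\beta T$.
By~\eqref{eq:w}, each action has $w(a_i)\le M$, so minimality gives $w(R(a_J))\le\beta T+M$.
Lemma~\ref{lem:complete} and the bound $p_r\le Bw_r/T$ yield
$$
D_\beta(G)\le\frac BT\min\{T,\beta T+M\}\le B\min\{1,\beta+2/k\}.
$$
Letting $B$ decrease to $\Gamma/(1-\beta)$ gives $D_\beta(G)\le\Gamma/c$.

Now suppose that $T<kM/2$, so that $T<\Gamma$.
Choose a compromised agent and one of its actions of value $M>0$.
Let $p$ add $B=\beta T/(1-\beta)$ to a single resource of this action; the action is then $p$-best.
Give the other compromised agents $p$-best actions, and let the normal agents jointly maximize $W_p$.
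This is an equilibrium of $G_p$.
Its value is at least $F+B$, since the normal agents could play $a^{opt}_{N\setminus K}$.
No profile has perturbed value above $F+T+B$, so
$$
\pos(G_p)\ge\frac{F+B}{F+T+B}\ge\frac B{T+B}=\beta.
$$
Thus $D_\beta(G)\le\beta\Gamma/(1-\beta)\le\Gamma/c$.

\emph{Case (iii).}
Each resource of positive weight is the action in $a^{opt}$ of some compromised agent, so there are at most $k$ such resources.
Let $C$ consist of the $\beta k$ heaviest of them, or of all of them if there are fewer.
Then $|C|\le\beta k$ and $w(C)\ge\beta T$.
Set $p_r=M-W(\{r\})\ge0$ for $r\in C$, and $p_r=0$ otherwise.
Every action of a compromised agent now has perturbed value at most $M$, and the resources of $C$ have perturbed value exactly $M$.
Let $J$ be the set of compromised agents that select a resource of $C$ in $a^{opt}$.
Then $a^{opt}_J$ consists of $p$-best actions and $R(a^{opt}_J)=C$.
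By Lemma~\ref{lem:complete} and~\eqref{eq:w},
$$
D_\beta(G)\le\sum_{r\in C}(M-w_r)\le\beta kM-\beta T=\Gamma/c.
$$
This completes the proof.\QED

\section{Worst-Case Examples}\label{sec:examples}

We now prove Theorem~\ref{thm:tight}, starting with the simplest example.
The lower bounds on $c_k^*$ all come from Theorem~\ref{thm:main}.
For the upper bounds, note that any game in the class with $\poa(G)<1/2$ and $D_\beta(G)>0$ shows that $c_k^*(\beta)\le s(G)/D_\beta(G)$.
We also use repeatedly that
\begin{equation}\label{eq:posbound}
\pos(G_p)\le\frac{\max_{a\in\mathrm{NE}(G_p)}W(a)+|p|_1}{W(a^{opt})}.
\end{equation}
Each example is a coverage game with one normal agent, who has only one action.

\subsubsection*{Proof of Theorem~\ref{thm:tight}(d)}
We use the example of~\cite{SB21}.
Let $0<g<1/(2k)$.
The normal agent selects a resource $z$ of value $1$.
Each compromised agent chooses between $z$ and a private resource of value $1-g$.
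The worst equilibrium has value $1$ and the optimum is $k+1-kg>2$, so $s(G)=kg$.

Let $\beta=j/k$ and $|p|_1<jg$.
A private resource is selected at an equilibrium of $G_p$ only if it has been raised by at least $g$, so at most $j-1$ are selected.
By~\eqref{eq:posbound}, $\pos(G_p)\le(j+jg)/(k+1-kg)<j/k$.
Hence $D_\beta(G)\ge jg=\beta s(G)$.\QED

\subsubsection*{Proof of Theorem~\ref{thm:tight}(c)}
Take positive integers $\ell_1,\ell_2$ and $0<g<1/(k\ell_1)$.
Put $L=\ell_1+\ell_2$ and $d=(1-\ell_1g)/L$.
The resources form disjoint sets $Z_1,Z_2,X,Y_1,\dots,Y_k$, with
$$
|Z_1|=|Y_i|=\ell_1,\qquad|Z_2|=\ell_2,\qquad|X|=k\ell_2.
$$
Resources in $Z_1$ have value $d+g$, and all others have value $d$.
Let $Y=\bigcup_iY_i$.
The normal agent selects $Z_1\cup Z_2$, which has value $1$.
Compromised agent $i$ selects $\ell_1$ resources from its \emph{first list} $Z_1\cup Y_i$ and $\ell_2$ resources from its \emph{second list} $Z_2\cup X\cup(Y\setminus Y_i)$.
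These actions are the bases of a partition matroid, and each has value at most $1$.
It is an equilibrium for everyone to select $Z_1\cup Z_2$, and no profile has smaller value.
All resources can be covered at once, so $W(a^{opt})=k+1-k\ell_1g>2$ and $s(G)=k\ell_1g$.

Fix $p$ and an equilibrium $a$ of $G_p$.
Call $r\in X\cup Y$ \emph{raised} if $p_r\ge g$.
Exchanging one resource for another in the same list shows two things.
\begin{enumerate}
\item[(1)] Every resource of $Y_i$ selected by agent $i$ is raised, since $i$ passes over a resource of $Z_1$.
\item[(2)] If an agent passes over a raised resource in its second list, then every resource $r$ that it selects from that list has $p_r\ge g$.
\end{enumerate}

Suppose $|p|_1<gk\ell_2$, so that fewer than $k\ell_2$ resources are raised.
If fewer than $L$ are raised, then by~(1) at most $L+k\ell_2$ resources of $X\cup Y$ are covered.
If at least $L$ are raised, then every second list contains at least $\ell_2$ raised resources.
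By~(1) and~(2), all covered resources of $X\cup Y$ are then raised, so there are fewer than $k\ell_2$ of them.
In both cases
$$
W(a)\le1+(L+k\ell_2)d\le2+kb,\qquad\text{where }b:=\ell_2/L.
$$
Given $2/k<\beta<1$, choose $\ell_1,\ell_2$ with $\beta-2/k\le b<\beta-(2-\beta)/k$.
Then $2+kb<\beta(k+1)$.
For small $g$, \eqref{eq:posbound} therefore gives $\pos(G_p)<\beta$ whenever $|p|_1<gk\ell_2$.
Thus $D_\beta(G)\ge gk\ell_2$, and
$$
c_k^*(\beta)\le\frac{\ell_1}{\ell_2}=\frac{1-b}b\le\frac{1-\beta+2/k}{\beta-2/k}.
$$

Finally, let $p$ be arbitrary and suppose that the equilibrium $a$ is optimal in $G_p$.
Then $a$ covers every resource.
The compromised agents make only $kL=|X\cup Y|$ selections, so agent $i$ selects $Y_i$ from its first list, and the second-list selections partition $X$.
By~(1) all of $Y$ is raised, and then by~(2) all of $X$ is raised.
Hence $D_1(G)\ge gkL$.
Taking $\ell_1=1$ and $g=1/(k\sqrt L)$ gives $s(G)=1/\sqrt L$ and $D_1(G)\ge\sqrt L$.
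Let $L\to\infty$.\QED

\subsubsection*{Proof of Theorem~\ref{thm:tight}(a) and (b)}
Let $k=n+h$ with $n\ge16$ and $h\ge0$.
There are $n$ \emph{ordinary} and $h$ \emph{special} compromised agents.
Let $m=2\lceil\sqrt n\rceil\le n$, let $\varepsilon,g\in(0,1/2]$, and write $[m]=\{1,\dots,m\}$.
The resources are as follows.
\begin{itemize}
\item For each $j\in[n]$ there is a block $O_j=\{j\}\times[m]^n$, each point of which has value $(1-\varepsilon)/m^n$.
Let $\Omega=\bigcup_jO_j$, and let $\lambda(S)=|S|/m^n$ for $S\subseteq\Omega$.
\item Each special agent $j$ has a set $Y_j$ of eight resources, each of value $(1-g)/8$.
\item There are resources $z_0$, $z_1$, $z_2$ of values $1$, $\varepsilon$, and $(6-7\varepsilon+g)/8$.
\end{itemize}
The normal agent selects $\{z_0\}$.
Special agent $j$ chooses between $\{z_0\}$ and $Y_j$.
Ordinary agent $i\in[n]$ may choose $\{z_0\}$, its own block $O_i$, or an action of either of the following kinds.
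\begin{itemize}
\item A \emph{spread} action is $S_i(J,t)\cup\{z_1\}$, where $J\subseteq[n]$, $|J|=m$, $t\in[m]$, and
$$S_i(J,t)=\{(j,\xi)\in\Omega:\ j\in J,\ \xi_i=t\}.$$
\item A \emph{narrow} action is $H\cup\{y,z_1,z_2\}$, where $H\subseteq\Omega$, $\lambda(H)=1/8$, and $y\in\bigcup_jY_j$.
Such sets $H$ exist because $8$ divides $m^n$.
There are no narrow actions if $h=0$.
\end{itemize}
We have $\lambda(S_i(J,t))=1$, and all spread and narrow actions have value exactly $1$.
Thus it is an equilibrium for everyone to select $\{z_0\}$.
The profile that uses all the sets $O_i$ and $Y_j$ shows that
\begin{equation}\label{eq:slackex}
W(a^{opt})\ge k+1-n\varepsilon-hg,\qquad s(G)\le n\varepsilon+hg.
\end{equation}

\begin{lemma}\label{lem:example}
Suppose that $h=0$, or that $h\le n/50$ and $|p|_1\le gn/2800$.
Then every equilibrium $a$ of $G_p$ satisfies $W(a)\le(1-1/e)n+4\sqrt n$.
\end{lemma}

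Informally, spread actions keep almost all ordinary agents away from their own blocks, and they overlap like independent random sets.
A cheap perturbation can move the special agents onto the sets $Y_j$, but the narrow actions then cause the ordinary agents to lose at least as much as is gained.

For~(a), take $h=0$ and $\varepsilon=\delta/k$.
By~\eqref{eq:slackex}, $s(G)\le\delta$ and $W(a^{opt})\ge k$.
Lemma~\ref{lem:example} gives the stated bound on $W(a)$.
By~\eqref{eq:posbound}, $\pos(G_p)\ge\beta$ requires $|p|_1\ge\beta k-(1-1/e)k-4\sqrt k$.

For~(b), take $h=\lceil2\eta k\rceil$, $n=k-h$, $g=1/k$, and $\varepsilon=g/n$.
For large $k$ we have $n\ge16$, $h\le n/50$, $s(G)\le(h+1)g\le1$, and $W(a^{opt})\ge k$.
If $|p|_1\le gn/2800$, then Lemma~\ref{lem:example} and~\eqref{eq:posbound} give
$$
\pos(G_p)\le(1-1/e)(1-2\eta)+\frac{4\sqrt k+1}k.
$$
Since $2(1-1/e)>1$, this is less than $\beta$ for large $k$.
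Hence $D_\beta(G)\ge gn/2800$ and $c_k^*(\beta)\le2800(h+1)/n$.
The last expression tends to $5600\eta/(1-2\eta)<6000\eta$.
In the other direction, Theorem~\ref{thm:main}(i) gives $c_k^*(\beta)\ge\ln(1+e\eta)\ge2\eta$.\QED

\section{Conclusion}
With marginal-contribution utilities, the fragility of worst-case games with compromised agents extends to all monotone submodular objectives and all action sets.
What a small perturbation can recover depends on the game: the full optimum under single selection, any smaller fraction of it in matroid coverage games, and, as $k$ grows, exactly the fraction $1-1/e$ in general.
As in~\cite{SB21}, these statements concern the best equilibrium of the perturbed game.
Our perturbations are built from an optimal profile, and we do not claim an efficient way to find them.
We leave open the exact threshold for general games at each fixed $k$, and the exact coefficient below that threshold.

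\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:gap}}
Let $a$ be a worst equilibrium. Then
\begin{align*}
F&\le W(a)+\sum_{i\notin K}\big[W(a_i^{opt},a)-W(a)\big]\\
&\le W(a)+\sum_{i\notin K}\big[W(a_i^{opt},a_{-i})-W(a_{-i})\big]\\
&\le W(a)+\sum_{i\notin K}\big[W(a)-W(a_{-i})\big]\\
&\le2W(a)-W(a_K).
\end{align*}
The first two steps use monotonicity and submodularity, and the third is the equilibrium condition.
For the fourth, add the normal agents to $a_K$ one at a time; by submodularity, agent $i$ adds at least $W(a)-W(a_{-i})$.

Some compromised agent plays an action of value $M$ in $a$, so $W(a)\ge W(a_K)\ge M$ and $F\le2W(a)-M$.
Submodularity also gives
\begin{equation}\label{eq:T}
T\le\sum_{i\in K}W(a_i^{opt})\le kM.
\end{equation}
Thus $\Gamma\ge0$, and $W(a^{opt})=F+T\le(k+1)W(a)$.
In particular, $W(a)>0$.
Put $\rho=1/\poa(G)>2$. Then
$$
T=\rho W(a)-F\ge(\rho-2)W(a)+M.
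$$
This shows that $T>0$, so $M>0$ by~\eqref{eq:T}.
It also shows that $T\ge(\rho-1)M$.
Therefore $\Gamma\le(k+1-\rho)M=s(G)M\le s(G)$.\QED

\subsubsection*{Proof of Lemma~\ref{lem:complete}}
Let $p'$ agree with $p$ on $R(a_J)$ and vanish elsewhere.
Replacing $p$ by $p'$ preserves the perturbed value of each $a_i$, $i\in J$, and increases no other value.
So these actions are $p'$-best.
Give the agents in $K\setminus J$ any $p'$-best actions, and let the normal agents jointly maximize $W_{p'}$.
The resulting profile $a$ is an equilibrium of $G_{p'}$.

On profiles extending $a_J$ we have $W_{p'}=W+|p'|_1$, so the normal agents also maximize $W$.
By~\eqref{eq:w},
$$
W(a)\ge W\big(a^{opt}_{N\setminus K},a_K\big)\ge F+\beta T\ge\beta W(a^{opt}).
$$
Hence $W_{p'}(a)\ge\beta\big(W(a^{opt})+|p'|_1\big)$.
No profile has perturbed value above $W(a^{opt})+|p'|_1$, so $\pos(G_{p'})\ge\beta$.
Finally, $|p'|_1=p(R(a_J))$.\QED

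\subsubsection*{Proof of Lemma~\ref{lem:minimax}}
Let $Q=\{r:w_r>0\}$, and give $Q$ the probability measure $\mu_r=w_r/T$.
All norms below are $L^q(\mu)$ norms.
Let $\kappa'\in(1,\infty]$ be the exponent conjugate to $\kappa$, and let
$$
\mathcal{Y}=\{y\in\mathbb{R}_{\ge0}^Q:\ \|y\|_{\kappa'}\le1\}.
$$
By H\"older's inequality and its equality case, $\max_{y\in\mathcal{Y}}\sum_r\mu_ry_rz_r=\|z^+\|_\kappa$ for all $z\in\mathbb{R}^Q$.

For a tuple $\sigma$ of distributions on the sets $\aaa_i$, $i\in K$, let $x(\sigma)$ be its loads, and let $V(\sigma)=\sum_{i\in K}\mathbb{E}_{\sigma_i}W(a_i)$.
Define
$$
\Phi(\sigma,y)=V(\sigma)-B\sum_{r\in Q}\mu_ry_r\big(\kappa-x_r(\sigma)\big).
$$
This function is affine in each argument, and both arguments range over compact convex sets.
By the minimax theorem it has a saddle point $(\sigma,y)$, with $\sigma$ maximizing and $y$ minimizing.
Put $p_r=B\mu_ry_r$ on $Q$, and $p_r=0$ elsewhere.
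Then $|p|_1=B\|y\|_1\le B\|y\|_{\kappa'}\le B$.
If $\kappa=1$, then $y_r\le1$, and so $p_r\le Bw_r/T$.

For every $\sigma'$ we have $\Phi(\sigma',y)=\sum_{i\in K}\mathbb{E}_{\sigma'_i}W_p(a_i)-\kappa|p|_1$.
Since $\sigma$ maximizes this expression, each $\sigma_i$ is supported on $p$-best actions.

Let $\sigma^{opt}$ be the point mass on $a_K^{opt}$.
It has $x_r(\sigma^{opt})\ge1$ on $Q$, and $V(\sigma^{opt})\ge T$ by~\eqref{eq:T}.
Since $V(\sigma)\le kM$, the two saddle-point properties give
$$
kM-B\big\|(\kappa-x(\sigma))^+\big\|_\kappa\ \ge\ \Phi(\sigma,y)\ \ge\ \Phi(\sigma^{opt},y)\ \ge\ T-B(\kappa-1).
$$
Thus $\|(\kappa-x(\sigma))^+\|_\kappa\le\kappa-1+\Gamma/B$.
Divide by $\kappa$, raise to the power $\kappa$, and multiply by $T$ to obtain~\eqref{eq:minimax}.\QED

\subsubsection*{Proof of Lemma~\ref{lem:matroid}}
We use three standard facts about matroids on a common ground set; see~\cite[Part~IV]{Schrijver}.
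\begin{enumerate}
\item[(1)] The bases of maximum weight, for an additive weight, are the bases of a matroid.
\item[(2)] Given matroids with rank functions $\rk_i$, the unions $\bigcup_iI_i$ with $I_i$ independent in the $i$th matroid are the independent sets of a matroid.
Its rank function is $\rk(S)=\min_{S'\subseteq S}\big(|S\setminus S'|+\sum_i\rk_i(S')\big)$.
\item[(3)] A vector $u\ge0$ with $u(S)\le\rk(S)$ for all $S$ is a convex combination of indicator vectors of independent sets.
\end{enumerate}
Since $W_p$ is additive, (1) shows that the $p$-best actions of agent $i$ are the bases of a matroid on $\rr$.
Let $\rk_i$ be its rank function, and put $u_r=\min\{1,x_r\}$.
For $S'\subseteq S$,
$$
u(S)\le|S\setminus S'|+\sum_{i\in K}\mathbb{E}_{\sigma_i}|a_i\cap S'|\le|S\setminus S'|+\sum_{i\in K}\rk_i(S').
$$
By~(2) and~(3), some union $\bigcup_iI_i$ of independent sets has weight at least $\sum_rw_ru_r$.
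Extend each $I_i$ to a basis $a_i$ of the $i$th matroid.
These bases are $p$-best actions, and the weight of the union does not decrease.\QED

\subsubsection*{Proof of Lemma~\ref{lem:example}}
Fix an equilibrium $a$ of $G_p$.

\emph{Few agents select their own blocks.}
Let $J^*$ index $m$ blocks with the largest values of $p(O_j)$.
For each $i$, the $m$ sets $S_i(J^*,t)$ partition $\bigcup_{j\in J^*}O_j$.
If $i\notin J^*$, one of them therefore has $p(S_i(J^*,t))\ge p(O_i)$.
The corresponding spread action has unperturbed value $1>W(O_i)$, so $i$ does not select $O_i$.
Hence at most $m$ agents select their own blocks.

\emph{A bound on the objective.}
Let $I$ be the set of agents playing spread actions, and write $S_i=S_i(J_i,t_i)$ for their choices.
Let $\nu_j=|\{i\in I:j\in J_i\}|/m$, so that $\sum_j\nu_j=|I|\le n$.
For $\omega\in\Omega$, let $q(\omega)$ count the $i\in I$ with $\omega\in S_i$.
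Different agents constrain different coordinates.
So for uniform $\omega\in O_j$, the variable $q(\omega)$ is binomial with $m\nu_j$ trials and success probability $1/m$.
It has mean $\nu_j$ and variance at most $\nu_j$.
Using $\ln(1-1/m)\ge-1/(m-1)$, we get
$$
\lambda\Big(O_j\cap\bigcup_{i\in I}S_i\Big)=1-(1-1/m)^{m\nu_j}\le1-e^{-\nu_j}+\frac{\nu_j}{m-1}.
$$
For any $\psi_j\in[0,1]$, the concavity of $u\mapsto1-e^{-u}$ and its tangent at $u=1$ give
$$
1-e^{-\nu_j}\le\psi_j+1-e^{-(1-\psi_j)\nu_j}\le\psi_j+1-\frac2e+\frac{(1-\psi_j)\nu_j}e.
$$
The resources $z_0,z_1,z_2$ have total value at most $2$.
Apart from these, each narrow action contributes at most $1/4$.
Let $h'$ be the number of special agents that select their sets $Y_j$.
Since $m+2+n/(m-1)\le4\sqrt n$ for $n\ge16$, we obtain, for all $\psi_1,\dots,\psi_n\in[0,1]$,
\begin{equation}\label{eq:master}
W(a)\le\Big(1-\frac2e\Big)n+\frac{|I|}e+\frac{n-|I|}4+h'+\sum_j\psi_j-\frac1e\sum_j\psi_j\nu_j+4\sqrt n.
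\end{equation}
If $h'=0$, take every $\psi_j=0$.
Since $1/4<1/e$, the lemma follows.
This settles the case $h=0$ for every $p$.

\emph{The case $h'\ge1$.}
Now $h\le n/50$ and $|p|_1\le gn/2800$.
We claim that the $\psi_j$ can be chosen with
\begin{equation}\label{eq:psi}
\sum_j\psi_j\le\frac n{400},\qquad\sum_j\psi_j\nu_j\ge\frac{|I|}8-\frac n{20}.
\end{equation}
If $I=\emptyset$, take $\psi_j=0$, so assume that $I\ne\emptyset$.
Some special agent weakly prefers its set $Y_j$ to $\{z_0\}$.
Then $p(Y_j)\ge g$, and some $y\in Y_j$ has $p_y\ge g/8$.
Let $f(\omega)=m^np_\omega$, so that $p(S)=\int_Sf\,d\lambda$ for $S\subseteq\Omega$.
Let $H$ consist of $m^n/8$ points with the largest values of $f$, and let $\theta=\min_Hf$.
Each $i\in I$ weakly prefers its spread action to the narrow action $H\cup\{y,z_1,z_2\}$, so
$$
p(S_i)\ge p(H)+g/8.
$$
The function $(f-\theta)^+$ vanishes outside $H$ and has integral $p(H)-\theta/8$.
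It follows that
$$
\int_{S_i}\min\{f,\theta\}\,d\lambda\ge\frac{g+\theta}8\qquad(i\in I).
$$
The left side is at most $\theta$, so $\theta\ge g/7$.
Define $\psi=\min\{f/\theta,1\}$ and $\psi_j=\int_{O_j}\psi\,d\lambda\in[0,1]$.
Then $\sum_j\psi_j\le7|p|_1/g\le n/400$, and $\int_{S_i}\psi\,d\lambda\ge1/8$ for each $i\in I$.
By the Cauchy--Schwarz inequality, together with $\psi^2\le\psi$ and the variance bound on $q$,
\begin{align*}
\frac{|I|}8\le\int_\Omega\psi q\,d\lambda
&=\sum_j\psi_j\nu_j+\sum_j\int_{O_j}\psi\,(q-\nu_j)\,d\lambda\\
&\le\sum_j\psi_j\nu_j+\Big(\sum_j\psi_j\Big)^{1/2}\Big(\sum_j\nu_j\Big)^{1/2}
\le\sum_j\psi_j\nu_j+\frac n{20}.
\end{align*}
This proves~\eqref{eq:psi}.
Substituting it into~\eqref{eq:master}, and using $1/4<7/(8e)$ and $h'\le n/50$, gives
$$
W(a)\le\Big(1-\frac1e\Big)n+\Big(\frac1{50}+\frac1{400}+\frac1{20e}-\frac1{8e}\Big)n+4\sqrt n.
$$
The three positive terms in the second parenthesis sum to less than $0.041$, while $1/(8e)>0.045$.
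The lemma follows.\QED

\end{document}
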